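# A Short Proof of the Bernstein–Erdős Characterization for Shi's Minimax Problem

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of Shi's theorem on minimizing $\max_{1\leqslant i\leqslant n+1}f_i$ over the simplex $a<x_1<\cdots<x_n<b$. If the $f_i$ are continuously differentiable, any $n$ of their gradients are everywhere linearly independent, and their maximum tends to infinity at the boundary, then the minimizer is strongly unique and is characterized by the conditions of Bernstein and Erdős. The proof iterates a single damped Newton step. It uses no Lagrange multiplier rule and no local or global inverse function theorem.

## 1. INTRODUCTION

The conjectures of Bernstein and Erdős on optimal nodes for Lagrange interpolation were settled by Kilgore [8] and by de Boor and Pinkus [1]. Shi [11] showed that the same conclusions, together with strong uniqueness, hold for every minimax problem satisfying a growth condition and a determinant condition. The aim of this paper is to prove his theorem in full by one elementary construction.

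Let $-\infty<a<b<\infty$ and $n\geqslant1$, put $x_0:=a$ and $x_{n+1}:=b$, and let

$$X:=\{\mathbf x=(x_1,\dots,x_n): a<x_1<\cdots<x_n<b\},\qquad \Delta(\mathbf x):=\min_{0\leqslant j\leqslant n}(x_{j+1}-x_j).$$

Throughout, $f_1,\dots,f_{n+1}$ are continuously differentiable real functions on $X$, $f:=\max_i f_i$, and $\|\cdot\|$ is the maximum norm. The index $i$ runs from $1$ to $n+1$ unless another range is given. Shi assumes that the $f_i$ are nonnegative, that

$$\lim_{\Delta(\mathbf x)\to0}\ \max_{1\leqslant i\leqslant n}|f_{i+1}(\mathbf x)-f_i(\mathbf x)|=\infty, \tag{1.1}$$

and that

$$D_k(\mathbf x):=\det\left(\frac{\partial f_i(\mathbf x)}{\partial x_j}\right)_{i\neq k,\ 1\leqslant j\leqslant n}\neq0,\qquad \mathbf x\in X,\quad k=1,\dots,n+1. \tag{1.2}$$

For nonnegative functions $|f_{i+1}-f_i|\leqslant f$, so his hypotheses imply

$$\lim_{\Delta(\mathbf x)\to0}f(\mathbf x)=\infty. \tag{1.3}$$

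We need only (1.2) and (1.3). These two conditions are preserved when arbitrary constants are added to the $f_i$. The following statement therefore contains [11, Theorem 1].

**THEOREM 1.** *Suppose that* (1.2) *and* (1.3) *hold. Then*

(a) *$f$ attains its infimum over $X$ at exactly one point $\mathbf y$;*

(b) *a point $\mathbf x\in X$ minimizes $f$ if and only if $f_1(\mathbf x)=\cdots=f_{n+1}(\mathbf x)$;*

(c) *every $\mathbf x\in X\setminus\{\mathbf y\}$ satisfies*

$$\min_i f_i(\mathbf x)<f(\mathbf y)<\max_i f_i(\mathbf x); \tag{1.4}$$

(d) *to each $\mathbf w\in X$ there corresponds $\gamma(\mathbf w)>0$ such that*

$$\max_i\,[f_i(\mathbf x)-f_i(\mathbf w)]\geqslant\gamma(\mathbf w)\,\|\mathbf x-\mathbf w\|,\qquad \mathbf x\in X, \tag{1.5}$$

*and in particular, with $\gamma^*=\gamma(\mathbf y)$,*

$$f(\mathbf x)\geqslant f(\mathbf y)+\gamma^*\|\mathbf x-\mathbf y\|,\qquad \mathbf x\in X. \tag{1.6}$$

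As in [11], the determinant condition is a hypothesis. Its verification for Lagrange interpolation is a separate problem, treated in [1, 8].

Shi's second theorem, which goes back to [1], is an ingredient in his proof of Theorem 1. Here it is a consequence.

**THEOREM 2.** *Suppose that* (1.2) *and* (1.3) *hold. Then*

(a) *$F:=(f_{i+1}-f_i)_{i=1}^n$ maps $X$ homeomorphically onto $\mathbb R^n$;*

(b) *if $\mathbf u,\mathbf v\in X$ and $f_i(\mathbf u)\leqslant f_i(\mathbf v)$ for all $i$, then $\mathbf u=\mathbf v$;*

(c) *for each $k$, $1\leqslant k\leqslant n+1$, the map $(f_i)_{i\neq k}$ is injective on $X$.*

The proof in [11] has four stages. A multiplier rule shows that minimizers equioscillate. The global inversion theorem for proper local homeomorphisms, quoted from the literature, gives Theorem 2(a). A one-parameter family of constrained problems, handled by the multiplier rule and the implicit function theorem, gives Theorem 2(b). Finally, a subsequence argument gives (1.5). Révész and Szokol [10] and Nagy, Révész and Szokol [9] have recently treated weighted interpolation problems in which (1.2) fails, and which our theorems therefore do not cover. Their work also proceeds through multipliers and the homeomorphism property.

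Our proof replaces the four stages by two estimates for one map $T$. This map lowers $f$ by at least a fixed multiple of the distance moved, and it reduces the spread of the values $f_i$ by a fixed factor. The second estimate and connectedness identify the limit of the iterates. The first estimate, summed along an orbit, is then (1.5). Only linear algebra, elementary calculus, compactness and connectedness are used.

Several ingredients are borrowed. The propagation of signs in Lemma 1 comes from [1, 11], although we start it at a minimum of a smooth function, so that no multiplier rule is needed. The system (2.5) is a linearized form of the levelling equations of the Remez algorithm [4]. The map $T$ is a discrete version of the Newton flow, whose use in global inversion is classical; see Gordon [6] and De Marco, Gorni and Zampieri [5]. Deforming a path between two solutions is also the idea of the mountain pass approach to injectivity [7], and (2.2) is an inequality of Caristi's type [3]. The contribution here is to obtain the whole of Theorem 1 from one such step.

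Section 2 contains two lemmas, and Section 3 proves the theorems.

## 2. AUXILIARY LEMMAS

We assume (1.2) and (1.3) from now on. For $\varepsilon>0$ the set

$$X_\varepsilon:=\{\mathbf x\in X:\Delta(\mathbf x)\geqslant\varepsilon\}$$

is compact and convex. By (1.3), each sublevel set $\{\mathbf x\in X: f(\mathbf x)\leqslant R\}$ lies in some $X_\varepsilon$ and hence is compact. We denote the spread by

$$\omega(\mathbf x):=\max_i f_i(\mathbf x)-\min_i f_i(\mathbf x).$$

**LEMMA 1.** *For each compact set $K\subset X$ there is $c>0$ such that*

$$\max_i\nabla f_i(\mathbf x)\cdot\mathbf v\geqslant c\,\|\mathbf v\|,\qquad \mathbf x\in K,\quad \mathbf v\in\mathbb R^n. \tag{2.1}$$

*Proof.* Since $D_{n+1}\neq0$, there are unique functions $\lambda_1,\dots,\lambda_n$ on $X$ with

$$\lambda_1\nabla f_1+\cdots+\lambda_n\nabla f_n+\nabla f_{n+1}=0,$$

and they are continuous by Cramer's rule. No $\lambda_k$ has a zero, because $D_k\neq0$. The function $\sum_i e^{f_i}\geqslant e^f$ attains its minimum at some $\mathbf p\in X$, and there $\sum_i e^{f_i(\mathbf p)}\nabla f_i(\mathbf p)=0$. Thus all the $\lambda_k$ are positive at $\mathbf p$, and therefore throughout the connected set $X$.

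For $\mathbf v\neq0$ the numbers $\nabla f_i(\mathbf x)\cdot\mathbf v$ are not all zero, by (1.2), while a combination of them with positive coefficients vanishes. So one of them is positive. Now (2.1) follows by homogeneity and the compactness of $K\times\{\|\mathbf v\|=1\}$. ∎

**LEMMA 2.** *Let $K=\{\mathbf x\in X:f(\mathbf x)\leqslant R\}$ be nonempty. There are constants $\gamma>0$ and $q\in(0,1)$, and a continuous map $T:K\to K$ fixing every zero of $\omega$ in $K$, such that for all $\mathbf x\in K$*

$$f(T\mathbf x)+\gamma\,\|T\mathbf x-\mathbf x\|\leqslant f(\mathbf x), \tag{2.2}$$

$$\omega(T\mathbf x)\leqslant q\,\omega(\mathbf x). \tag{2.3}$$

*Proof.* Take $c$ from Lemma 1 and put

$$\gamma:=c/2. \tag{2.4}$$

For $\mathbf x\in K$ consider the square linear system

$$f_i(\mathbf x)+\nabla f_i(\mathbf x)\cdot\mathbf d=\mu,\qquad i=1,\dots,n+1, \tag{2.5}$$

in the unknowns $\mathbf d\in\mathbb R^n$ and $\mu\in\mathbb R$. For a solution of the homogeneous system, (2.1) with $\mathbf v=\pm\mathbf d$ gives $\pm\mu\geqslant c\|\mathbf d\|$, so $\mathbf d=0$ and $\mu=0$. Hence (2.5) has a unique solution $\mathbf d=\mathbf d(\mathbf x)$, $\mu=\mu(\mathbf x)$, which is continuous in $\mathbf x$. Applying (2.1) to $-\mathbf d$ and to $\mathbf d$ yields

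$$f(\mathbf x)-\mu\geqslant2\gamma\|\mathbf d\|,\qquad \mu-\min_i f_i(\mathbf x)\geqslant2\gamma\|\mathbf d\|. \tag{2.6}$$

Adding these gives $4\gamma\|\mathbf d\|\leqslant\omega(\mathbf x)$. In particular, $\mathbf d$ vanishes wherever $\omega$ does.

The function $\mathbf d$ is bounded on $K$, and the $\nabla f_i$ are uniformly continuous on a compact neighborhood of $K$ in $X$. By the mean value theorem we may therefore fix $t\in(0,1)$ so small that, for all $\mathbf x\in K$, the point

$$T\mathbf x:=\mathbf x+t\,\mathbf d(\mathbf x)$$

lies in $X$ and $|f_i(T\mathbf x)-f_i(\mathbf x)-t\,\nabla f_i(\mathbf x)\cdot\mathbf d|\leqslant\gamma t\|\mathbf d\|$ for all $i$. By (2.5) this reads

$$|f_i(T\mathbf x)-(1-t)f_i(\mathbf x)-t\mu|\leqslant\gamma t\|\mathbf d\|.$$

Together with (2.6), it gives

$$f(T\mathbf x)\leqslant f(\mathbf x)-t\,[f(\mathbf x)-\mu]+\gamma t\|\mathbf d\|\leqslant f(\mathbf x)-\gamma t\|\mathbf d\|$$

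and

$$\omega(T\mathbf x)\leqslant(1-t)\,\omega(\mathbf x)+2\gamma t\|\mathbf d\|\leqslant(1-t/2)\,\omega(\mathbf x).$$

These are (2.2) and (2.3), with $q=1-t/2$. Finally, (2.2) shows that $T(K)\subset K$. ∎

## 3. PROOFS OF THEOREMS

**3.1. Proof of Theorem 1.** We begin with (1.5). After subtracting constants from the $f_i$, we may assume that $f_i(\mathbf w)=0$ for all $i$. The assertion is then $f(\mathbf x)\geqslant\gamma(\mathbf w)\|\mathbf x-\mathbf w\|$.

Choose $\varepsilon>0$ so that $f\geqslant b-a$ outside $L:=X_\varepsilon$. Then $\mathbf w\in L$, and $f(\mathbf x)\geqslant\|\mathbf x-\mathbf w\|$ for $\mathbf x\in X\setminus L$. To treat the points of $L$, apply Lemma 2 with $R=\max_L f$, so that $L\subset K$.

We claim that $T^m\mathbf x\to\mathbf w$ for every $\mathbf x\in L$. Lemma 1, applied at $\mathbf w$ to $\pm\mathbf v$, gives

$$\omega(\mathbf w+\mathbf v)\geqslant2c\|\mathbf v\|-o(\|\mathbf v\|),\qquad \mathbf v\to0.$$

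So for every sufficiently small $r>0$, $\omega$ has a positive minimum on the sphere $\|\mathbf z-\mathbf w\|=r$. The set $T^m(L)$ is connected and contains the fixed point $\mathbf w$, and on this set $\omega\leqslant q^m\max_L\omega$ by (2.3). For all large $m$ it therefore misses the sphere, and so lies inside it. This proves the claim.

Summing (2.2) along the orbit of $\mathbf x\in L$ and using the triangle inequality, we obtain

$$f(T^m\mathbf x)+\gamma\,\|T^m\mathbf x-\mathbf x\|\leqslant f(\mathbf x).$$

As $m\to\infty$ this becomes $\gamma\|\mathbf w-\mathbf x\|\leqslant f(\mathbf x)$. Thus (1.5) holds with $\gamma(\mathbf w)=\min\{\gamma,1\}$.

Now return to the original functions. By compactness of its sublevel sets, $f$ has a minimizer $\mathbf y$. Apply Lemma 2 with $R=f(\mathbf y)$. Then (2.2) forces $T\mathbf y=\mathbf y$, and (2.3) forces $\omega(\mathbf y)=0$. So $f_i(\mathbf y)=f(\mathbf y)$ for all $i$, and (1.5) with $\mathbf w=\mathbf y$ is (1.6). This proves (d), (a), the necessity in (b), and the right-hand inequality in (1.4).

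For $\mathbf x\neq\mathbf y$, inequality (1.5) with the two points interchanged supplies an index $i$ with $f_i(\mathbf x)<f_i(\mathbf y)=f(\mathbf y)$. This completes (c). By (c), $\omega$ vanishes at no point other than $\mathbf y$, which is the sufficiency in (b). ∎

**3.2. Proof of Theorem 2.** Statement (b) is immediate from (1.5). If $f_i(\mathbf u)=f_i(\mathbf v)$ for all $i\neq k$, we may order the two points so that $f_k(\mathbf u)\leqslant f_k(\mathbf v)$. Hence (b) implies (c).

To prove (a), write a given point of $\mathbb R^n$ as $(s_{i+1}-s_i)_{i=1}^n$. Its preimages under $F$ are the points at which the functions $f_i-s_i$ are all equal. By Theorem 1 there is exactly one such point, so $F$ is a continuous bijection.

For $\mathbf x,\mathbf w\in X$ put $h_i:=f_i(\mathbf x)-f_i(\mathbf w)$. Inequality (1.5), used in both directions, gives $\max_i h_i\geqslant\gamma(\mathbf w)\|\mathbf x-\mathbf w\|$ and $\min_i h_i\leqslant0$. Therefore

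$$\gamma(\mathbf w)\,\|\mathbf x-\mathbf w\|\leqslant\max_i h_i-\min_i h_i\leqslant n\,\|F(\mathbf x)-F(\mathbf w)\|,$$

and $F^{-1}$ is continuous at $F(\mathbf w)$. ∎

*Remark.* Theorem 1, even under Shi's original hypotheses, contains the injectivity part of the global inversion theorem [2, 5] for $C^1$ maps on $X$. Let $G:X\to\mathbb R^n$ be continuously differentiable with nonsingular Jacobian, and let $\|G(\mathbf x)\|\to\infty$ as $\Delta(\mathbf x)\to0$. Put

$$f_i=e^{G_i}\quad(1\leqslant i\leqslant n),\qquad f_{n+1}=e^{-G_1-\cdots-G_n}.$$

These functions are positive and satisfy (1.2). They satisfy (1.1) because $\min_i f_i\leqslant1$ and $f\geqslant e^{\|G\|/n}$. By (1.5), $G$ is injective. Any proof of Theorem 1 must therefore either quote or supply a global argument of this strength. Above, it is supplied by (2.3) and the connectedness of $T^m(L)$.

## REFERENCES

1. C. de Boor and A. Pinkus, Proof of the conjectures of Bernstein and Erdős concerning the optimal nodes for polynomial interpolation, *J. Approx. Theory* **24** (1978), 289–303.
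2. F. E. Browder, Covering spaces, fibre spaces, and local homeomorphisms, *Duke Math. J.* **21** (1954), 329–336.
3. J. Caristi, Fixed point theorems for mappings satisfying inwardness conditions, *Trans. Amer. Math. Soc.* **215** (1976), 241–251.
4. E. W. Cheney, "Introduction to Approximation Theory," McGraw–Hill, New York, 1966.
5. G. De Marco, G. Gorni, and G. Zampieri, Global inversion of functions: an introduction, *NoDEA* **1** (1994), 229–248; arXiv:1410.7902.
6. W. B. Gordon, On the diffeomorphisms of Euclidean space, *Amer. Math. Monthly* **79** (1972), 755–759.
7. G. Katriel, Mountain pass theorems and global homeomorphism theorems, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **11** (1994), 189–209.
8. T. A. Kilgore, A characterization of the Lagrange interpolating projection with minimal Tchebycheff norm, *J. Approx. Theory* **24** (1978), 273–288.
9. B. Nagy, Sz. Gy. Révész, and P. Szokol, Conjectures of Bernstein and Erdős for weighted Lagrange interpolation with Hermite weight, preprint, 2026; arXiv:2611.00809.
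10. Sz. Gy. Révész and P. Szokol, Conjectures of Bernstein and Erdős for weighted Lagrange interpolation on the halfline with exponential weights, preprint, 2026; arXiv:2606.31677.
11. Y. G. Shi, A minimax problem admitting the equioscillation characterization of Bernstein and Erdős, *J. Approx. Theory* **92** (1998), 463–471.
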